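# Sharp and Nonparametric Fair Prediction Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many fair learning methods force a predictor to have the same mean, or the same distribution, in two protected groups. The Fair Prediction Theorem of Plečko and Bareinboim shows that equalizing the means rarely removes the direct, indirect, and spurious effects of the protected attribute. In a random linear model, all three effects are at most $\epsilon$ with probability at most $1/4$, for an unspecified $\epsilon$ that depends on the dimension. We determine this probability up to absolute constants. With $n_Z\ge2$ confounders and $n_W\ge2$ mediators, it is of order $\epsilon^2\rho_1^{n_Z}\rho_2^{n_W}$ for $\epsilon\le1$, where $\rho_2<\rho_1<1$. The tolerance $\epsilon=1/30$ works in every positive dimension, and the best tolerance grows exponentially with the dimension. We then prove a form of their conjecture that the phenomenon extends beyond linear models. Under independence of prediction and attribute, the optimal predictor is causally fair for every outcome mechanism if the covariates are independent of the attribute, and for almost none otherwise. Finally, for smooth models with at least two continuous covariates, we obtain a theorem covering all constraints and penalties on the group-wise distributions of predictions, including those used in classification.

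## 1 Introduction

Automated predictions inform decisions about credit, employment, and admissions, and they inherit the disparities in their training data. A common remedy is to require a zero gap between the average predictions for two groups. This gap is called the total variation (TV). It can be decomposed into a direct effect of the protected attribute, an indirect effect through mediators, and a spurious effect through confounders (Zhang and Bareinboim, 2018). A zero gap may therefore mean that the effects are absent, or that they cancel. The difference matters, because disparate treatment and disparate impact concern the individual mechanisms.

### Current state of affairs & open questions

The Fairness Map of Plečko and Bareinboim (2022; see also their 2024 monograph) records that the TV vanishes when its components do. Their Fair Prediction Theorem shows that the converse almost always fails for the best linear predictor with zero TV. It leaves two questions open.

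The first is how large the remaining effects are. Their tolerance comes from a Łojasiewicz inequality with dimension-dependent constants, so they study it by simulation. The theorem is compatible with effects that become negligible as variables are added.

The second is whether linearity matters. They conjecture informally that the conclusion extends to more flexible predictors, and single out methods that make the prediction independent of the attribute.

Related work describes the optimal predictors themselves. Calders et al. (2013) treat linear regression with equal group means. Chzhen et al. (2020) and Le Gouic et al. (2020) identify the optimum under independence with a Wasserstein barycenter. Tierny et al. (2025) compute how parity changes the coefficients of a Gaussian linear model. Kichutkin and Marx (2026) characterize linear predictors without direct and indirect effects, and note that parity can be met by cancellation. To our knowledge, neither question is answered in this literature. Our use of prevalence follows Nilforoshan et al. (2022), who apply it to the Pareto inefficiency of causally constrained policies.

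### 1.1 Contributions

Sec. 2 gives the definitions, Sec. 3 treats linear models, and Sec. 4 treats nonparametric ones. All proofs are in Appendix A.

1. In the setting of the original theorem, we find the order of the probability that all effects are small, jointly in the tolerance and both dimensions. We also find the exponential growth rate of the best tolerance (Thm. 6).
2. For nonparametric models, we prove a dichotomy under both the TV constraint and the independence constraint, with bounds of optimal order in $\epsilon$ (Thm. 7).
3. For smooth models, we show that any method based on the group-wise distributions of predictions almost always leaves a direct effect, unless its output is constant on a group (Thm. 9).

## 2 Foundations

### 2.1 Standard Fairness Model & causal measures

The standard fairness model (SFM) has a protected attribute $X\in\{0,1\}$, confounders $Z$, mediators $W$, and an outcome $Y$. The variables $X$ and $Z$ may share latent causes. The mediators are generated from $(X,Z)$ and the outcome from $(X,Z,W)$, each with independent noise.

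Write $V=(Z,W)$ and $p_x=P(X=x)>0$. Given $X=x'$, the counterfactual $(Z,W_x)$ has law
$$P_{x'x}(dz,dw)=P(dz\mid x')\,P(dw\mid x,z).$$
We abbreviate $P_x=P_{xx}$. A *predictor* $\widehat Y$ is a square-integrable function of $X$, $V$, and independent noise. We set $g_x(v)=\mathbb E[\widehat Y\mid X=x,V=v]$.

**Definition 1 (Effects on a predictor).** The total variation and the direct, indirect, and spurious effects are
$$\mathrm{TV}=\int g_1\,dP_1-\int g_0\,dP_0,\qquad \mathrm{DE}=\int(g_1-g_0)\,dP_0,$$
$$\mathrm{IE}=\int g_0\,d(P_{01}-P_0),\qquad \mathrm{SE}=\int g_0\,d(P_{10}-P_0).$$
We write $\Delta=\max\{|\mathrm{DE}|,|\mathrm{IE}|,|\mathrm{SE}|\}$.

The three effects are the measures $x\text{-DE}_{x_0,x_1}(\widehat y\mid x_0)$, $x\text{-IE}_{x_0,x_1}(\widehat y\mid x_0)$, and $x\text{-SE}_{x_0,x_1}(\widehat y)$ used in the Fair Prediction Theorem.

**Definition 2 (Compliance).** Given a class of predictors, a model is *$\epsilon$-compliant* if some minimizer of $\mathbb E(Y-\widehat Y)^2$ over the class has $\Delta\le\epsilon$.

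### 2.2 The Fair Prediction Theorem

The following model is the one written out by Plečko and Bareinboim (2022, App. A.3).

**Definition 3 (Random linear SFM).** Let $Z$ and $W$ have dimensions $n_Z$ and $n_W$, with $N=n_Z+n_W\ge1$. Let $U$, $\zeta_Y$, and the coordinates of $\zeta\in\mathbb R^N$ be independent standard normal variables, and set
$$X\gets\mathrm{Bernoulli}(\mathrm{expit}(U)),\qquad V\gets uU+wX+AV+\zeta,\qquad Y\gets a_{XY}X+b^\top V+\zeta_Y .$$
Here $A$ is strictly lower triangular, $u$ is supported on the coordinates of $Z$, and $w$ is supported on those of $W$. The free entries of $u,w,A,b$ and $a_{XY}$ are independent and uniform on $[-1,1]$.

We write $\mathbb P$ for probability over these coefficients. In this model, $\Delta$ always refers to the best linear predictor with $\mathrm{TV}=0$.

**Theorem 4 (Fair Prediction Theorem; Plečko and Bareinboim, 2022).** *In the random linear SFM, $\mathbb P(\Delta=0)=0$, and there is an $\epsilon(n_Z,n_W)>0$ with $\mathbb P(\Delta\le\epsilon(n_Z,n_W))\le1/4$.*

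The original proof uses linear predictors without an intercept. The results of Sec. 3 hold with or without one.

## 3 Fair Prediction in Linear Models

### 3.1 What the TV constraint does

Let $\mathrm{Id}$ denote an identity matrix, and define
$$\delta=\mathbb E[U\mid X=1]-\mathbb E[U\mid X=0],\qquad L=(\mathrm{Id}-A)^{-1},\qquad m=Lw,\qquad s=\delta Lu .$$
The vectors $m$ and $s$ are the mediated and spurious parts of the gap between the group means of $V$. The indirect and spurious effects on $Y$ are $I=b^\top m$ and $S=b^\top s$.

**Proposition 5 (Effects of the TV-constrained predictor).** *Put $\kappa=0$ if an intercept is allowed, and $\kappa=\delta^2|u|^2/(4+4|u|^2)$ otherwise. Then $\frac34\le\delta\le1$ and $0\le\kappa\le\frac14$. The best linear predictor with $\mathrm{TV}=0$ satisfies*
$$(\mathrm{DE},\mathrm{IE},\mathrm{SE})=(-I-J,\ I,\ J),\qquad J=(1-\kappa)S-\kappa(a_{XY}+I).\tag{1}$$

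In words, the constraint leaves the indirect effect unchanged. With an intercept, it also leaves the spurious effect unchanged. Parity is then reached through an offsetting direct effect.

**Example 1 (Admissions).** Suppose that gender affects an admission score only through the choice of department, so that $n_Z=0$, $n_W=1$, and $a_{XY}=0$. The score has no direct effect and has indirect effect $bw$. The TV-constrained predictor keeps this indirect effect and acquires the direct effect $-bw$. $\square$

### 3.2 The probability of compliance

**Theorem 6 (Sharp Fair Prediction Theorem).** *There are absolute constants $c,C>0$ and*
$$\rho_1\in[0.866,0.903],\qquad \rho_2\in[0.774,0.828],\qquad \lambda\in[0.115,0.144]$$
*such that the following hold in the random linear SFM.*

*(i) For all $N\ge1$ and $0<\epsilon\le\frac12$,*
$$\mathbb P(\Delta\le\epsilon)\le2\epsilon\log\frac{e}{2\epsilon}.$$
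*In particular, $\mathbb P(\Delta\le\frac1{30})<\frac14$.*

*(ii) For all $n_Z,n_W\ge2$ and $0<\epsilon\le1$,*
$$c\,\epsilon^2\rho_1^{n_Z}\rho_2^{n_W}\ \le\ \mathbb P(\Delta\le\epsilon)\ \le\ C\,\epsilon^2\rho_1^{n_Z}\rho_2^{n_W}.$$
*For these dimensions and every $\epsilon>0$, we also have $\mathbb P(\Delta\le\epsilon)\le15\,\epsilon^2\,(0.903)^{n_Z}(0.828)^{n_W}$.*

*(iii) For all $N\ge1$,*
$$\mathbb E(\log\Delta-\lambda N)^2\le CN.$$
*Hence the largest tolerance for which Thm. 4 holds is $\exp(\lambda N+O(\sqrt N))$.*

In words, each added confounder or mediator lowers the chance of compliance at a fixed exponential rate, and mediators lower it faster. The effects left by the constraint are typically exponentially large.

**Example 2 (Numerical values).** For $n_Z=n_W=5$, the dimensions simulated by Plečko and Bareinboim, the probability of compliance is at most $3.6\,\epsilon^2$. For $n_Z=n_W=20$, with probability above $95\%$ some effect exceeds $1$, the largest possible edge coefficient. $\square$

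## 4 Fair Prediction beyond Linear Models

We now fix arbitrary mechanisms for $X,Z,W$ and vary the mechanism of a square-integrable outcome. Optimal predictors depend on this mechanism only through
$$\mu(x,v)=\mu_x(v)=\mathbb E[Y\mid X=x,V=v],$$
which ranges over the Hilbert space $\mathcal H=L^2(P_{X,V})$.

Throughout this section we assume *overlap*. This means that the four laws $P_{x'x}$ are mutually absolutely continuous, and that
$$r_D=\frac{dP_0}{dP_1}-1\in L^2(P_1),\qquad r_I=\frac{dP_{01}}{dP_0}-1\in L^2(P_0),\qquad r_S=\frac{dP_{10}}{dP_0}-1\in L^2(P_0).$$
Overlap holds whenever the propensity $\pi(v)=P(X=1\mid V=v)$ is bounded away from $0$ and $1$. Let $\chi_D,\chi_I,\chi_S$ be the norms of these three functions. The effects DE, IE, and SE are the inner products in $\mathcal H$ of $g$ with
$$e_D=\frac{x(1+r_D)}{p_1}-\frac{1-x}{p_0},\qquad e_I=\frac{(1-x)r_I}{p_0},\qquad e_S=\frac{(1-x)r_S}{p_0}.$$

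### 4.1 Methods that achieve $\mathrm{TV}=0$ or $X\perp\!\!\!\perp\widehat Y$

For a nonempty set $\mathcal A\subseteq\{D,I,S\}$, define
$$\omega_{\mathcal A}=\inf\ \mathbb E\big[t_Dr_D(V_1)+t_Ir_I(V_0)+t_Sr_S(V_0)\big]^2 .$$
The infimum runs over unit vectors $t$ supported on $\mathcal A$ and over couplings of $V_0\sim P_0$ and $V_1\sim P_1$. This constant does not involve the outcome.

We verify in App. A.4 that $\omega_{\{D\}}=\chi_D^2$ and $\omega_{\{I,S\}}=\min(\chi_I^2,\chi_S^2)$. Moreover, $\omega_{\{D,I,S\}}>0$ exactly when $\chi_I,\chi_S>0$ and no linear combination of $r_I(V_0)$ and $r_S(V_0)$ has the law of $r_D(V_1)$.

A subset of $\mathcal H$ is *shy* if it lies in a Borel set whose translates are all null for some compactly supported probability measure. This is the infinite-dimensional analogue of measure zero introduced by Hunt et al. (1992).

**Theorem 7 (Nonparametric Fair Prediction Theorem).** *Consider either the class of all predictors with $\mathrm{TV}=0$, or the class of all predictors with $X\perp\!\!\!\perp\widehat Y$.*

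*(i) If $X\perp\!\!\!\perp(Z,W)$, every $\mu\in\mathcal H$ is $0$-compliant. Otherwise, the $0$-compliant $\mu$ lie in a closed set that meets each line parallel to $e_D$ at most once. In particular, they form a shy set.*

*(ii) Suppose that $\omega_{\mathcal A}>0$, and let $k=|\mathcal A|$. For every $\mu^\circ\in\mathcal H$, the set*
$$\Big\{t\in\mathbb R^{\mathcal A}:\ \mu^\circ+\sum_{i\in\mathcal A}t_ie_i\text{ is $\epsilon$-compliant}\Big\}$$
*has diameter at most $2\sqrt k\,\epsilon/\omega_{\mathcal A}$. If $t$ has a density bounded by $K$, this set has outer probability at most $K(2\sqrt k\,\epsilon/\omega_{\mathcal A})^k$. The exponent $k$ cannot be improved.*

In words, full independence is no better than equal means at securing causal fairness. The bound is uniform over all $\mu^\circ$, and the covariates may be discrete, continuous, or mixed. The order $\epsilon^3$ becomes possible here because interactions with $X$ remove the linear relation among the three effects in Eq. (1).

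### 4.2 Arbitrary distribution-based methods

One might hope that a different statistical constraint would succeed. We therefore consider a whole family at once.

**Definition 8 (Distribution-based method).** Let $\mathcal C$ be any function from pairs of laws on $\mathbb R$ to $(-\infty,\infty]$. A *solution* of the method $\mathcal C$ is a predictor that attains a finite minimum of
$$\mathbb E(Y-\widehat Y)^2+\mathcal C\big(\mathrm{law}(\widehat Y\mid X=0),\ \mathrm{law}(\widehat Y\mid X=1)\big).$$

No convexity or continuity of $\mathcal C$ is required. The definition includes exact and approximate parity, quotas, and mutual-information or Wasserstein penalties. It also includes classification: $\mathcal C$ may force $\widehat Y\in\{0,1\}$, and for binary $Y$ the loss is then the error rate.

**Theorem 9 (Fair Prediction Theorem for all distribution-based methods).** *Suppose that $V$ has finite fourth moments and a positive density on a connected open set $\Omega\subseteq\mathbb R^d$, with $d\ge2$ and $P(V\in\Omega)=1$. Suppose that $\pi:\Omega\to(0,1)$ is $C^1$ and has only isolated critical points. Let $\mu^\circ\in\mathcal H$ have $\mu_1^\circ$ locally Lipschitz, and consider the models*
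$$\mu=\mu^\circ+q+te_D,$$
*where $t\in\mathbb R$ and $q$ is a polynomial in $v$ of degree at most two. Then, for every method $\mathcal C$ and Lebesgue-almost every $(q,t)$, each solution either has $\mathrm{DE}\neq0$ or is almost surely constant given $X=1$.*

In particular, for almost every such model, an optimal classifier with exact parity is causally fair only if it accepts everyone or rejects everyone. Binary outcomes are covered: if $\Omega$ is bounded and $\pi,\mu^\circ$ are bounded away from $0$ and $1$, then $0<\mu<1$ for small $(q,t)$.

The constant alternative cannot be removed, since accepting everyone is optimal when $\mu>\frac12$. The condition $d\ge2$ cannot be removed either.

**Example 3 (Hiring with one covariate).** Let $W$ be empty, let $Z$ be uniform on $(-1,1)$, and let $\pi(z)=(1+z^2)/3$ and $\mu_x^\circ(z)=\frac12+\frac z4$. Require that exactly half of each group be hired. For all small $(q,t)$, both $\mu_0$ and $\mu_1$ are strictly increasing. The laws $P_0$ and $P_1$ are symmetric, so the solution is $\mathbb 1(Z>0)$, and all three of its effects vanish. $\square$

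## 5 Conclusions

In the random linear SFM, the probability that a TV constraint yields approximate causal fairness is quadratic in the tolerance and exponentially small in the dimension. The failure persists for nonparametric predictors and under full independence. In smooth models, it persists for every distribution-based method with a nonconstant output in group $1$.

These results concern population optima under squared loss. The two-sided rate requires at least two confounders and two mediators, and we bound $\rho_1,\rho_2,\lambda$ without finding closed forms. Since the original conjecture is informal, Thms. 7 and 9 prove precise versions of it, and Ex. 3 shows that an unrestricted version is false.

## Appendix A. Proofs

We first prove Prop. 5 and two lemmas, and then Thms. 6, 7, and 9. The letters $c,C$ denote positive absolute constants that may change between lines.

### A.1 Proof of Prop. 5

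By symmetry, $P(X=1)=\frac12$ and $\mathbb E[U\mid X]=\delta(X-\frac12)$. Gaussian integration by parts gives
$$\delta=4\,\mathbb E[U\,\mathrm{expit}(U)]=4\,\mathbb E[\mathrm{expit}'(U)]=1-\mathbb E\tanh^2(U/2)\in[\tfrac34,1].$$
The bound on $\kappa$ follows.

Since $V=mX+L(uU+\zeta)$, the predictor $\beta_0+\alpha X+\beta^\top V$ has $\mathrm{DE}=\alpha$, $\mathrm{IE}=\beta^\top m$, and $\mathrm{SE}=\beta^\top s$. Its TV is their sum. The feasible predictors are therefore $\beta_0+\beta^\top V^\circ$, where
$$V^\circ=V-(m+s)X=L\big(u(U-\delta X)+\zeta\big).$$
Also $Y=\tau X+b^\top V^\circ+\zeta_Y$, with $\tau=a_{XY}+I+S$.

With an intercept, least squares gives $\beta=b$, because $\mathbb E[V^\circ\mid X]$ is constant.

Without an intercept, we use $\mathbb E(U-\delta X)^2=1$ and $\mathbb E[X(U-\delta X)]=-\delta/4$. These give
$$\mathbb E[V^\circ V^{\circ\top}]=L(\mathrm{Id}+uu^\top)L^\top,\qquad \mathbb E[XV^\circ]=-\tfrac\delta4Lu,$$
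and hence
$$\beta=b-\frac{\tau\delta}{4(1+|u|^2)}L^{-\top}u .$$
Since $u^\top w=0$, we obtain $\beta^\top m=I$ and $\beta^\top s=S-\kappa\tau=J$. $\blacksquare$

### A.2 Two lemmas on uniform coefficients

Let $a$ be uniform on $[-1,1]^n$, and let $B$ be an $n\times r$ matrix with orthonormal columns. We use three published facts.

- **(F1)** The density of $B^\top a$ is at most $2^{-r/2}$. Indeed, this density is even and log-concave, so it is largest at $0$. Central sections of codimension $r$ of the unit cube have volume at most $2^{r/2}$ (Ball, 1989).
- **(F2)** Every closed symmetric convex set has at least as much probability under the law of $a$ as under $N(0,\frac2\pi\mathrm{Id})$ (Kanter, 1977; Vaaler, 1979).
- **(F3)** There is an absolute $c_0\in(0,1)$ such that, for $r=2$, the density of $B^\top a$ is at least $c_0$ on the disc of radius $c_0$ about $0$. This holds for every centered log-concave density in the plane with covariance $\mathrm{Id}/3$ (Lovász and Vempala, 2007, Thm. 5.14).

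**Lemma 10 (Gaussian comparison).** *For every positive semidefinite matrix $M$,*
$$\det\big(\mathrm{Id}+\tfrac2\pi M\big)^{-1/2}\le\mathbb E\,e^{-a^\top Ma/2}\le\det\big(\mathrm{Id}+\tfrac1{4\pi}M\big)^{-1/2}.$$

*Proof.* The lower bound follows by applying (F2) to the superlevel sets of the integrand.

For the upper bound, let $4\pi x_i$ be the eigenvalues of $M$, and let $y_i$ be the coordinates of $a$ in an orthonormal eigenbasis. The integrand is $\prod_ie^{-2\pi x_iy_i^2}$. By (F1), for any index set $F$ and any numbers $z_i>0$,
$$\mathbb E\prod_{i\in F}e^{-2\pi z_iy_i^2}\le\prod_{i\in F}(4z_i)^{-1/2}.$$
When $x_i\le1$, convexity gives $e^{-2\pi x_iy_i^2}\le1-x_i+x_ie^{-2\pi y_i^2}$. Insert this bound, expand the product, and apply the last display to each term. The result is
$$\mathbb E\,e^{-a^\top Ma/2}\le\prod_{x_i\le1}\Big(1-\frac{x_i}2\Big)\prod_{x_i>1}(4x_i)^{-1/2}\le\prod_i(1+x_i)^{-1/2}.\qquad\blacksquare$$

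Next, let $r\in\{1,2\}$, and let $B$ be a matrix with $r$ independent columns and any number of rows. The *rank-$r$ chain* starts at $B_0=B$. It obtains $B_{j+1}$ from $B_j$ by appending the row $a^\top B_j$, where $a$ is a fresh uniform vector on the cube of the appropriate dimension. Define
$$R_n=\frac{\det(B_n^\top B_n)}{\det(B^\top B)},\qquad H_n(B)=\mathbb E R_n^{-1/2}.$$
Let $\overline H^{(r)}_n$ and $\underline H^{(r)}_n$ be the supremum and infimum of $H_n(B)$ over all starting matrices.

For Gaussian coefficients, $R_n$ is a product of independent factors. This is the idea behind the analysis of random triangular matrices by Viswanath and Trefethen (1998). For uniform coefficients the factors are dependent, and the next lemma takes the place of independence.

**Lemma 11 (Growth of the chain).** *There are constants $\rho_1,\rho_2,\lambda$ in the ranges of Thm. 6 such that, for all $n\ge0$ and all starting matrices $B$:*

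*(a) $8^{-r/2}\rho_r^n\le H_n(B)\le8^{r/2}\rho_r^n$. Moreover, $\overline H^{(1)}_n\le0.903^n$ and $\overline H^{(2)}_n\le0.828^n$.*

*(b) If $r=1$, then $\mathbb E(\log R_n-2\lambda n)^2\le Cn$.*

*Proof.* **Comparing starting points.** Multiplying $B$ on the right by an invertible matrix does not change $R_n$. We may thus assume that $B$ has orthonormal columns.

The $n$ new rows form the matrix $TA_0B$. Here $A_0$ holds the coefficients on the initial rows, $T=(\mathrm{Id}-A_1)^{-1}$, and the strictly lower triangular matrix $A_1$ holds the coefficients on the new rows. The matrices $A_0$ and $T$ are independent, and the law of $T$ depends only on $n$.

For a unit vector $\theta$ and $t\ge0$, put
$$\Psi_\theta(t)=\mathbb E\,e^{-t|TA_0\theta|^2/2},\qquad \Lambda(t)=\mathbb E\det(\mathrm{Id}+tT^\top T)^{-1/2}.$$
Given $T$, the quantity $|TA_0\theta|^2$ is a quadratic form in the entries of $A_0$, and its nonzero eigenvalues are those of $T^\top T$. Lemma 10 therefore gives $\Lambda(2t/\pi)\le\Psi_\theta(t)\le\Lambda(t/(4\pi))$. Consequently,
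$$\Psi_\theta(8t)\le\Psi_{\theta'}(t)\tag{2}$$
for all unit vectors $\theta,\theta'$, even of different dimensions.

Let $\gamma\sim N(0,\mathrm{Id}_r)$. The Gaussian integral for a determinant gives $H_n(B)=\mathbb E\,\Psi_{B\gamma/|\gamma|}(|\gamma|^2)$. The density of $\gamma$ is at most $8^{r/2}$ times that of $\sqrt8\gamma$. By Eq. (2), for any other starting matrix $B'$,
$$H_n(B)\le8^{r/2}\,\mathbb E\,\Psi_{B\gamma/|\gamma|}(8|\gamma|^2)\le8^{r/2}H_n(B').\tag{3}$$

For $r=1$, let $\ell_n(B)=\mathbb E\log R_n$. Combining Eq. (2) with the identity $\log(1+y)=\int_0^\infty(1-e^{-ty/2})e^{-t/2}\,dt/t$ gives
$$\ell_n(B')\le\mathbb E\log(1+8|TA_0B|^2)\le\ell_n(B)+\log8.\tag{4}$$

**Existence of the rates.** By the Markov property, $\overline H_n$ is submultiplicative in $n$ and $\underline H_n$ is supermultiplicative. By Fekete's lemma and Eq. (3), their $n$-th roots have a common limit $\rho_r$, and $\underline H_n\le\rho_r^n\le\overline H_n$. Together with Eq. (3), this proves the first claim of (a).

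Likewise, $\sup_B\ell_n$ is subadditive and $\inf_B\ell_n$ is superadditive. By Eq. (4), there is a $\lambda$ with
$$\inf_B\ell_n\le2\lambda n\le\sup_B\ell_n,\qquad |\ell_n(B)-2\lambda n|\le\log8.\tag{5}$$

**Numerical bounds.** We have $R_1=1+Q$, where $Q=a^\top\Pi a$ and $\Pi=BB^\top$ is a projection of rank $r$. Direct computation gives
$$\mathbb EQ=\frac r3,\qquad \mathbb EQ^2=\frac{r^2+2r}9-\frac2{15}\sum_i\Pi_{ii}^2\le\frac{r(r+2)}9 .$$
Jensen's inequality yields $H_1\ge(1+r/3)^{-1/2}$ and, for $r=1$, $\ell_1\le\log\frac43$.

For a convex decreasing function $\phi$, Jensen's inequality under the size-biased law of $Q$ gives $\mathbb E[Q\phi(Q)]\ge\frac r3\phi(\frac{r+2}3)$. We apply this to
$$\frac{1-(1+y)^{-1/2}}y=\frac12\int_0^1(1+ty)^{-3/2}dt\qquad\text{and}\qquad\frac{\log(1+y)}y=\int_0^1\frac{dt}{1+ty}.$$
The result is
$$\overline H_1^{(1)}\le\tfrac23+\tfrac1{3\sqrt2}<0.903,\qquad \overline H_1^{(2)}\le\tfrac12+\tfrac12\sqrt{\tfrac37}<0.828,\qquad \ell_1\ge\tfrac13\log2 .$$
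These estimates give the stated ranges. Submultiplicativity gives the rest of (a).

**Concentration.** The Doob martingale of $\log R_n$ is $\log R_j+\ell_{n-j}(B_j)$. By Eq. (5), its $j$-th increment has absolute value at most $(R_j/R_{j-1}-1)+2\lambda+2\log8$. The first term has conditional second moment at most $1/3$. Hence $\mathrm{Var}(\log R_n)\le Cn$, and Eq. (5) gives (b). $\blacksquare$

### A.3 Proof of Thm. 6

We index coordinates by their variables, so that $m_{W_1}=w_{W_1}$ and $s_{Z_1}=\delta u_{Z_1}$. The vector $b$ is independent of $(m,s,\kappa,a_{XY})$.

**Part (i).** If $n_W\ge1$, the coefficient of $b_{W_1}$ in $I$ is $w_{W_1}$. If $n_Z\ge1$, the coefficient of $b_{Z_1}$ in $J$ is $(1-\kappa)\delta u_{Z_1}$. In either case the coefficient has absolute value at least $\xi/2$, with $\xi$ uniform on $[0,1]$. Conditioning on everything except that entry of $b$, we get
$$\mathbb P(\Delta\le\epsilon)\le\mathbb E\min(1,2\epsilon/\xi)=2\epsilon\log\frac e{2\epsilon}.$$

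**Part (ii): reduction to two chains.** Let $G$ be the $2\times2$ Gram matrix of $(m,s)$. The hexagon $\{|i|,|j|,|i+j|\le\epsilon\}$ has area $3\epsilon^2$. By Eq. (1), given all coefficients except $b$, the event $\Delta\le\epsilon$ says that $(I,S)$ lies in a region of area
$$\frac{3\epsilon^2}{1-\kappa}\in[3\epsilon^2,4\epsilon^2].$$
The conditional density of $(I,S)$ is $(\det G)^{-1/2}f(G^{-1/2}\,\cdot)$, where $f$ is a density of the kind in (F1) and (F3).

The numbers $s_{Z_1},s_{Z_2},\dots$ are the new rows of a rank-one chain started from the $1\times1$ matrix $(\delta)$. Call its ratios $R_j^Z$, and put
$$\sigma^2=\sum_js_{Z_j}^2=\delta^2(R^Z_{n_Z}-1).$$
Given this chain, the pairs $(m_{W_k},s_{W_k})$ are the new rows of a rank-two chain. Its initial rows are $(1,0)$, which represents $X$, and the rows $(0,s_{Z_j})$.

Let $G_k^+$ be the Gram matrix of the second chain after $k$ steps, and let $R_k^W$ be its ratio. Put $G_k=G_k^+-\mathrm{diag}(1,0)$. Then $G=G_{n_W}$ and $\det G_k^+=\sigma^2R_k^W$. In particular, $\det G\ge\det G_1=\sigma^2m_{W_1}^2>0$ almost surely.

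**Upper bound.** By (F1),
$$\mathbb P(\Delta\le\epsilon)\le2\epsilon^2\,\mathbb E(\det G)^{-1/2}.$$
The ratio $\det G_k/\det G_k^+=1-[(G_k^+)^{-1}]_{11}$ is nondecreasing in $k$, and $1-1/R_j^Z$ is nondecreasing in $j$. The Cauchy–Binet formula gives $\det G_2\ge\sigma^2(m_{W_1}^2+m_{W_2}^2)$. Therefore
$$\det G\ge\sigma^2(m_{W_1}^2+m_{W_2}^2)\frac{R^W_{n_W}}{R^W_2},\qquad \sigma^2\ge(s_{Z_1}^2+s_{Z_2}^2)\frac{R^Z_{n_Z}}{R^Z_2}.$$

Both $(m_{W_1},m_{W_2})$ and $(s_{Z_1},s_{Z_2})/\delta$ have the form $(a,a'+a''a)$ with independent uniform entries, and the first pair is independent of the $Z$-chain. Such a pair has density at most $1/4$. The expected reciprocal of its norm is thus at most
$$\int_0^\infty\min\Big(1,\frac{\pi}{4t^2}\Big)dt=\sqrt\pi.$$
Applying the Markov property after two steps of each chain gives
$$\mathbb P(\Delta\le\epsilon)\le\frac{2\pi}\delta\,\epsilon^2\,\overline H^{(1)}_{n_Z-2}\,\overline H^{(2)}_{n_W-2}.$$
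Both upper bounds now follow from Lemma 11(a), since $\frac{8\pi}3(0.903\cdot0.828)^{-2}<15$.

**Lower bound.** Consider the event
$$\mathcal E=\{|u_{Z_1}|\ge\tfrac12\}\cap\{|w_{W_1}|\ge\tfrac12,\ |s_{W_1}|\le\sigma\}.$$
Given the $Z$-chain, $s_{W_1}$ has mean zero and variance $\sigma^2/3$, and it is independent of $w_{W_1}$. By Chebyshev's inequality, the second event has conditional probability at least $1/3$.

On $\mathcal E$, we have $\sigma\ge3/8$, $R_1^Z\le2$, and $R_1^W\le3$. With $D=\mathrm{diag}(1,\sigma)$, the matrix $D^{-1}G_1D^{-1}$ has determinant at least $1/4$ and trace at most $3$. Hence
$$G\succeq G_1\succeq\tfrac1{12}D^2\succeq\tfrac1{100}\mathrm{Id}.$$

Let $c_1=c_0/30$, and suppose that $\epsilon\le c_1$ and $|a_{XY}|\le c_1$. By Eq. (1), the compliance region then satisfies $|I|\le c_1$ and $|S|\le2c_1$. On $\mathcal E$, its image under $G^{-1/2}$ lies in the disc of (F3). Since $\det G\le\sigma^2R^W_{n_W}\le R^Z_{n_Z}R^W_{n_W}$, we obtain
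$$\mathbb P(\Delta\le\epsilon)\ge3c_0c_1\epsilon^2\,\mathbb E\big[\mathbb 1_{\mathcal E}(R^Z_{n_Z}R^W_{n_W})^{-1/2}\big]\ge c\,\epsilon^2\,\underline H^{(1)}_{n_Z-1}\,\underline H^{(2)}_{n_W-1}.$$
The last step applies the Markov property after one step of each chain. Lemma 11(a) gives the lower bound for $\epsilon\le c_1$. Monotonicity in $\epsilon$ extends it to $\epsilon\le1$, with a smaller constant.

**Part (iii).** Write $O_2(\sqrt N)$ for a random variable whose $L^2$ norm is at most $C\sqrt N$.

The numbers $m_{W_k}$ form a rank-one chain started from $(1,0,\dots,0)^\top$. Lemma 11(b) gives
$$\log(1+|m|^2)=2\lambda n_W+O_2(\sqrt N).$$
If $n_W\ge1$, the same estimate holds for $\log|m|^2$, because $w_{W_1}^2/2\le|m|^2/(1+|m|^2)\le1$.

If $n_Z\ge1$, the same reasoning gives $\log\sigma^2=2\lambda n_Z+O_2(\sqrt N)$. Given the $Z$-chain, $|s|^2/\sigma^2$ is the ratio of a rank-one chain after $n_W$ steps. Hence
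$$\log|s|^2=2\lambda N+O_2(\sqrt N).$$

By Eq. (1), $\mathbb E[\Delta^2\mid m,s]\le C(1+|m|^2+|s|^2)$. Together with the estimates above, this shows that $(\log\Delta-\lambda N)_+=O_2(\sqrt N)$.

For the other direction, suppose first that $n_Z\ge1$. Then
$$|(1-\kappa)S-\kappa a_{XY}|=|J+\kappa I|\le\tfrac54\Delta .$$
By (F1) with $r=1$, it follows that $\mathbb P(\Delta\le t|s|)\le3t$ for all $t>0$. Thus $(\log|s|-\log\Delta)_+$ has a bounded second moment, and $(\lambda N-\log\Delta)_+=O_2(\sqrt N)$. If $n_Z=0$, use $|I|\le\Delta$ and replace $s$ by $m$.

This proves the second-moment bound. The statement on the largest tolerance follows from Chebyshev's inequality. $\blacksquare$

### A.4 Proof of Thm. 7

Minimizing the squared loss is equivalent to maximizing the gain $\langle\mu,g\rangle-\frac12\mathbb E\widehat Y^2$. Let $\Phi(\mu)$ be the largest gain in the class. We first show that, for both classes:

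- an optimal predictor exists, and each one satisfies $\|g\|\le\|\mu\|$;
- $\Phi$ is continuous;
- for each optimal predictor and each $h=\sum_{i\in\mathcal A}t_ie_i$,
$$\Phi(\mu+h)\ge\Phi(\mu)+\langle g,h\rangle+\tfrac12\omega_{\mathcal A}|t|^2.\tag{6}$$

**Independence constraint.** We use the coupling form of the barycenter problem (Agueh and Carlier, 2011), and derive what we need from it.

Take a triple $(V_0,V_1,\xi)$ with $V_x\sim P_x$ and $\xi$ square-integrable. Drawing $\widehat Y$ from the law of $\xi$ given $V_x=v$ defines a predictor that is independent of $X$. Every independent predictor arises in this way: draw $\xi$ from the law of $\widehat Y$, and draw $V_x$ from the law of $V$ given $X=x$ and $\widehat Y=\xi$.

For $h\in\mathcal H$, put $M_h=p_0h_0(V_0)+p_1h_1(V_1)$. Then $\langle g,h\rangle=\mathbb E[\xi M_h]$, and the gain equals
$$\tfrac12\mathbb EM_\mu^2-\tfrac12\mathbb E(\xi-M_\mu)^2 .$$
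The optimal predictors are therefore exactly those given by $\xi=M_\mu$ and a coupling that maximizes $\mathbb EM_\mu^2$. Such a coupling exists, since one can couple $\mu_0(V_0)$ and $\mu_1(V_1)$ by their quantiles.

Jensen's inequality gives $\|g\|^2\le\mathbb EM_\mu^2\le\|\mu\|^2$. The function $\sqrt{2\Phi}$ is a supremum of seminorms bounded by $\|\cdot\|$, so it is continuous. Keeping the same coupling at $\mu+h$ gives
$$\Phi(\mu+h)\ge\tfrac12\mathbb E(M_\mu+M_h)^2=\Phi(\mu)+\langle g,h\rangle+\tfrac12\mathbb EM_h^2 .$$
For $h=\sum t_ie_i$, we have $M_h=t_Dr_D(V_1)+t_Ir_I(V_0)+t_Sr_S(V_0)$. This proves Eq. (6).

**TV constraint.** Randomization only lowers the gain. The optimum is thus $g=\Pi\mu$, where $\Pi\mu=\mu-\mathrm{TV}(\mu)(x-p_1)$ is the orthogonal projection onto $\{\mathrm{TV}=0\}$. Hence $\Phi(\mu)=\frac12\|\Pi\mu\|^2$.

Under $P_0$, the function $r_S$ depends only on $Z$, while $\mathbb E[r_I\mid Z]=0$. So $r_I$ and $r_S$ are orthogonal, and
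$$\|\Pi h\|^2\ge\mathbb E\,\mathrm{Var}(h\mid X)\ge\sum_it_i^2\chi_i^2\ge\omega_{\mathcal A}|t|^2 .$$
The last inequality uses the independent coupling in the definition of $\omega_{\mathcal A}$. Expanding $\frac12\|\Pi(\mu+h)\|^2$ proves Eq. (6).

**The constants.** The formula for $\omega_{\{D\}}$ is immediate, and the one for $\omega_{\{I,S\}}$ follows from orthogonality. For fixed $t$, the infimum over couplings is the squared Wasserstein distance between the laws of $-t_Dr_D(V_1)$ and $t_Ir_I(V_0)+t_Sr_S(V_0)$. This distance is continuous in $t$. Compactness of the unit sphere then gives the criterion for $\omega_{\{D,I,S\}}>0$.

**Part (i).** If $X\perp\!\!\!\perp V$, the four laws $P_{x'x}$ coincide. Every feasible predictor then has $\mathrm{IE}=\mathrm{SE}=0$ and $\mathrm{DE}=\mathrm{TV}=0$.

Otherwise $\chi_D>0$. By Eq. (6), every $0$-compliant $\mu$ lies in the closed set
$$\big\{\mu:\ \Phi(\mu+te_D)\ge\Phi(\mu)+\tfrac12\chi_D^2t^2\ \text{ for all }t\in\mathbb R\big\}.$$
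A point of this set is the unique minimizer of $\Phi$ on its line parallel to $e_D$, so each such line contains at most one. The uniform measure on $\{te_D:0\le t\le1\}$ vanishes on all translates of the set, which is therefore shy.

**Part (ii).** Let $t$ and $t'$ give $\epsilon$-compliant models, witnessed by $g$ and $g'$. Apply Eq. (6) in both directions and add the results:
$$\omega_{\mathcal A}|t'-t|^2\le\sum_{i\in\mathcal A}(t_i'-t_i)\langle g'-g,e_i\rangle\le2\sqrt k\,\epsilon\,|t'-t| .$$
This is the diameter bound. The set lies in a cube whose side is its diameter, which gives the probability bound.

Finally, every optimal predictor has $\Delta\le\|\mu\|\max_i\|e_i\|$. For $\mu^\circ=0$, the set therefore contains a ball of radius proportional to $\epsilon$, so the exponent $k$ is optimal. $\blacksquare$

### A.5 Proof of Thm. 9

Call a predictor *nontrivial* if it is not almost surely constant given $X=1$. The proof has three parts.

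**Part I: a null set of polynomials.** Let $\Omega'$ be $\Omega$ without the critical points of $\pi$. These points form a closed discrete subset and $d\ge2$, so $\Omega'$ is open and connected.

Cover $\Omega'$ by the images of countably many $C^1$ charts $\varphi$. Each is defined on the product of an open interval and an open box in $\mathbb R^{d-1}$, and satisfies $\pi(\varphi(c,y))=c$. Fix three distinct points $y_1,y_2,y_3$ in each box. Let $\mathcal N$ be the set of $q$ such that, for some chart and some $c$, the function $\mu_1^\circ+q$ takes the same value at the three points $\varphi(c,y_i)$.

For fixed $c$, this imposes two affine equations on the coefficients of $q$. They have rank two, since quadratics interpolate arbitrary values at three distinct points. The data of these equations are locally Lipschitz in $c$. Locally in $c$, two coefficients of $q$ are thus locally Lipschitz functions of $c$ and the other coefficients.

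If $n$ is the number of coefficients, it follows that $\mathcal N$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{n-1}$. Hence $\mathcal N$ is null.

**Part II: for $q\notin\mathcal N$, a nontrivial predictor is a solution for at most one $t$.** Let $\widehat Y$ be nontrivial, and choose $y$ with $0<P(\widehat Y>y\mid X=1)<1$. Let $K_+$ and $K_-$ be the supports in $\Omega$ of the laws of $V$ given $\{X=1,\widehat Y>y\}$ and $\{X=1,\widehat Y\le y\}$. Both laws are absolutely continuous, and $K_+\cup K_-=\Omega$.

Suppose that $\widehat Y$ is a solution at $\mu$. Changing its coupling with $V$ within group $1$ affects neither $\mathcal C$ nor $\mathbb E\widehat Y^2$. So $\widehat Y$ maximizes $\mathbb E[\mu_1(V)\widehat Y\mid X=1]$ among couplings with the given marginals.

By Hoeffding's covariance identity, the only maximizer is the quantile coupling of $\mu_1(V)$ and $\widehat Y$. Since $\mu_1$ is continuous, there is a threshold $\theta$ with $\mu_1\ge\theta$ on $K_+$ and $\mu_1\le\theta$ on $K_-$. In particular, $\mu_1$ is constant on $K=K_+\cap K_-$.

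Now suppose that $\widehat Y$ is a solution for two different values of $t$. Then $e_D(1,\cdot)=(1-\pi)/(p_0\pi)$ and $\mu_1^\circ+q$ are both constant on $K$. In particular, $\pi$ equals some constant $c$ on $K$.

Both $K_+$ and $K_-$ meet the connected set $\Omega'$, so there is a point $v\in K\cap\Omega'$. Let $O$ be the image of a chart containing $v$. Each of the halves $O\cap\{\pi>c\}$ and $O\cap\{\pi<c\}$ is connected and avoids $K$. Each half therefore lies in one of $K_+,K_-$ and misses the other.

The two halves cannot lie in the same support. If they did, the other support would meet $O$ only within the null set $O\cap\{\pi=c\}$. This is impossible, because that support contains $v$ and belongs to an absolutely continuous law.

The slice $O\cap\{\pi=c\}$ is in the closure of both halves, so it lies in $K$. Hence $\mu_1^\circ+q$ is constant on this slice, and $q\in\mathcal N$.

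**Part III: conclusion.** Solutions maximize
$$2\langle g,\mu^\circ+q\rangle+2t\,\mathrm{DE}-\mathbb E\widehat Y^2-\mathcal C .$$
Let $\Gamma(q,t)$ be the supremum of this expression over all predictors. Let $\Gamma_0(q)$ be its supremum over nontrivial predictors with $\mathrm{DE}=0$, which does not depend on $t$. Both are suprema of affine functions, so they are lower semicontinuous. The set $E=\{(q,t):\Gamma(q,t)=\Gamma_0(q)\}$ is therefore Borel.

Suppose that $q\notin\mathcal N$ and that $(q,t)$ has a nontrivial solution with $\mathrm{DE}=0$. Then $(q,t)\in E$, and the same predictor is a solution at every $t'$ in the section $E_q$. By Part II, $E_q=\{t\}$.

All exceptional pairs thus lie in
$$(\mathcal N\times\mathbb R)\ \cup\ \{(q,t)\in E:\ E_q\text{ has measure zero}\},$$
which is null by Fubini's theorem. $\blacksquare$
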